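# Exact Conditions for Neural Control Policies with Reach-avoid Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a Lipschitz stochastic system admits a control policy together with a reach-avoid supermartingale (RASM). Žikelić, Lechner, Henzinger and Chatterjee proved that such a pair guarantees reach-avoidance with probability at least $p$. We strengthen their theorem to an equivalence. A neural policy with a neural RASM exists if and only if probability $p$ can be exceeded by strategies that follow a continuous feedback law on one closed set, generated by the initial states and the atoms of the transition laws. Elsewhere these strategies may be discontinuous, randomized and history-dependent. No transition density is needed. For atomless transitions in dimension $m$, we deduce that $m+1$ neural pairs, each covering part of the initial set, certify every threshold below the unrestricted optimum. We show that $m+1$ is optimal, and that the equivalence fails for merely continuous dynamics.

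## 1 Introduction

A learned controller for a safety-critical system should come with a proof that it meets its specification. One way to obtain such a proof is to train a certificate along with the policy and then verify it. For reach-avoid specifications in stochastic systems, Žikelić et al. (2023a) introduced RASMs for this purpose. Their main theorem states that an RASM for the threshold $p$ implies success with probability at least $p$ from every initial state.

That theorem does not say when the two networks exist, and there are two possible obstacles. A good policy might have no continuous certificate. More seriously, there might be no good continuous policy. A controller that passes an obstacle on the left from some states and on the right from others must switch somewhere, and the intermediate actions may be fatal. Noise with a bounded density makes thin switching regions unlikely. Degenerate noise, however, can put all its mass inside such a region.

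**Contributions.** We resolve both questions.

1. We give a necessary and sufficient condition for the existence of a policy and an RASM, for arbitrary noise and arbitrary Borel specification sets (Theorem 1). It shows that continuity of the policy can cost probability only on the closure of the initial states and the atoms.
2. We compare certifiable thresholds with the optimum over all strategies (Theorem 2). With atomless transitions, one neural pair loses at most the cost of one wrong action over the whole infinite horizon, and $m+1$ pairs lose nothing.
3. We show that these results are sharp (Theorem 3).

The main new tool is a construction of switching regions that have small probability under all transition laws at once, even when these laws are mutually singular.

## 2 Related Work

**Reach-avoid certificates.** Žikelić et al. (2023b) extract a stronger probability bound from a given RASM. Mazouz, Laurenti and Lahijanian (2026) synthesize polynomial controllers together with certificates, and note the affine correspondence between RASMs and barrier functions that we also use. These results give sufficient conditions.

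**Converse theorems.** Complete certificates are known for almost-sure reachability (Majumdar, Sathiyanarayana and Soudjani 2024) and for $\omega$-regular properties (Abate et al. 2026). For reach-avoidance, Xue (2024) builds certificates from discounted value functions, an idea that we borrow. Xue and Ong (2026) obtain lower semicontinuous certificates for compact initial sets.

The closest result is that of Xue (2026), who obtains continuous and polynomial certificates when the transition laws are uniformly absolutely continuous with respect to Lebesgue measure. These three reach-avoid converses concern a fixed closed-loop system. Our Proposition 1 dispenses with absolute continuity in that setting, and our theorems also construct the policy.

**Regular policies.** Topological obstructions to continuous feedback are classical (Sontag 1999), as is the use of relaxed controls (Artstein 1983). Lipschitz policies are near-optimal for nondegenerate diffusions (Pradhan and Yüksel 2024). For atomless Markov decision processes with a fixed atomless initial distribution, Feinberg and Piunovskiy (2018) show that measurable deterministic policies suffice. We need continuous policies and guarantees at every initial state, without a dominating measure.

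**Generic perturbations.** Our switching lemma combines random perturbation with a covering count. This device is familiar from embedding theory (Sauer, Yorke and Casdagli 1991).

## 3 Preliminaries

Consider the system
$$x_{t+1}=f(x_t,u_t,\omega_t),\qquad x_t\in\mathcal X\subseteq\mathbb R^m,\quad u_t\in\mathcal U\subseteq\mathbb R^n,$$
with independent disturbances $\omega_t$ of law $d$. Write $P(\cdot\mid x,u)$ for the law of $f(x,u,\omega)$, and put $Ph(x,u)=\mathbb E[h(f(x,u,\omega))]$.

A *policy* is a Borel map $\pi:\mathcal X\to\mathcal U$. A *strategy* may also use the history and randomize, in a Borel way. All norms are maximum norms, and $\operatorname{dist}(x,\emptyset)=\infty$.

**Assumptions.** As in Žikelić et al. (2023a), $\mathcal X$ is compact and the dynamics are Lipschitz. We only need $f$ to be Borel and $L$-Lipschitz in $(x,u)$ for every $\omega$. Then $Ph$ is continuous whenever $h$ is. We take $\mathcal U$ to be a product of closed, possibly unbounded intervals, so that network outputs can be clipped to it.

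**Probabilistic reach-avoid problem.** Let $\mathcal X_0\neq\emptyset$ be the initial set. Let $\mathcal X_t$ and $\mathcal X_u$ be disjoint Borel target and unsafe sets. In the topology of $\mathcal X$, put
$$I=\overline{\mathcal X_0},\qquad T=\operatorname{int}\mathcal X_t,\qquad B=\overline{\mathcal X_u},\qquad C=\mathcal X\setminus(T\cup B).$$
The sets $T$ and $B$ are disjoint. A trajectory *succeeds* if it reaches $T$ without first visiting $B$. It then reaches $\mathcal X_t$ while avoiding $\mathcal X_u$. Proposition 1 will show that success is exactly the event that RASMs certify.

Let $v^\sigma(x)$ be the success probability of a strategy $\sigma$ from $x$. We use three value functions:

- $v^*(x)$ is the supremum of $v^\sigma(x)$ over all strategies.
- $Q^*(x,u)$ is the supremum over strategies whose first action is $u$.
- For closed $R\subseteq\mathcal X$ and continuous $\kappa:R\to\mathcal U$, $v_\kappa(x)$ is the supremum over strategies that play $\kappa(x_t)$ whenever $x_t\in R$. If $R=\emptyset$, this is $v^*(x)$.

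## 4 Theoretical Results

Throughout, $p\in(0,1)$ and $\lambda=1/(1-p)$.

**Definition 1** (Žikelić et al. 2023a). An *RASM* for a policy $\pi$ and threshold $p$ is a continuous function $V:\mathcal X\to\mathbb R$ with the following properties.

1. *Nonnegativity:* $V\ge0$.
2. *Initial condition:* $V\le1$ on $\mathcal X_0$.
3. *Safety:* $V\ge\lambda$ on $\mathcal X_u$.
4. *Expected decrease:* for some $\epsilon>0$, we have $PV(x,\pi(x))\le V(x)-\epsilon$ whenever $x\notin\mathcal X_t$ and $V(x)\le\lambda$.

A *neural pair* consists of a ReLU network policy, clipped to $\mathcal U$, and an RASM for it that is a ReLU network with softplus output.

**Fixed policies.** We begin with verification.

**Proposition 1.** *A continuous policy $\pi$ has an RASM for $p$ if and only if $v^\pi(x)>p$ for all $x\in I$. In that case there are neural pairs for $p$ whose policies are arbitrarily close to $\pi$ in the uniform norm.*

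**Existence of certified policies.** Define the set of atoms and the *critical set* by
$$A=\{y\in C: P(\{y\}\mid x,u)>0\text{ for some }(x,u)\},\qquad S=\overline{\mathcal X_0\cup A}.$$
Call the system *diffuse* if $A=\emptyset$, in which case $S=I$. It suffices that, for each $(x,u)$, one coordinate of the successor has an atomless law. Thus the noise may be scalar in a system of any dimension, and it may be supported on a Cantor set.

**Theorem 1.** *The following are equivalent.*

1. *Some continuous policy has an RASM for $p$.*
2. *There is a neural pair for $p$.*
3. *There is a continuous $\kappa:S\to\mathcal U$ such that $v_\kappa(x)>p$ for all $x\in I$.*

The Appendix contains the full proof, which we outline here. We first approximate $v_\kappa$ by a continuous function $w$. At each relevant state, one of finitely many continuous feedback laws increases $w$ in expectation, and all these laws agree with $\kappa$ on $S$. We then blend the laws into one continuous policy. Blending can destroy the increase only in a switching region away from $S$.

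We must place this region so that it has small probability under every $P(\cdot\mid x,u)$. To do so, we perturb the switching surfaces at random. If an atomless law gives substantial mass to a strip of width $\delta$, then $m+n+1$ independent samples have a substantial chance of being well separated points of the strip. For fixed separated points, the perturbation makes this an event of probability $O(\delta^{m+n+1})$. By the Lipschitz assumption, only $O(\delta^{-m-n})$ pairs $(x,u)$ need checking, so one perturbation works for all of them. The expected gain at ordinary steps then pays for visits to the switching region, and Proposition 1 supplies the networks.

**Special cases.** Suppose that the system is diffuse and that $P(I\mid x,u)=0$ for all $(x,u)$. Then $v_\kappa(x)=Q^*(x,\kappa(x))$ on $I$. A neural pair therefore exists exactly when the sets $\{u:Q^*(x,u)>p\}$ have a continuous selection over $I$.

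At the other extreme, in a deterministic system $S$ contains every successor state in $C$, and Theorem 1 adds little to Proposition 1. Theorem 3 shows that the atoms cannot be ignored.

## 5 Near-optimal Reach-avoid Policies

By Proposition 1, certifying $p$ requires $v^*>p$ on $I$. We now show how close this condition is to being sufficient.

**Theorem 2.** *Suppose that $v^*(x)>p$ for all $x\in I$.*

1. *If $S$ is totally disconnected, there is a neural pair for $p$.*
2. *If the system is diffuse, then $I$ is a union of at most $m+1$ compact sets, each of which, taken as the initial set, has a neural pair for $p$.*
3. *If the system is diffuse, $\mathcal U$ is compact and $Q^*>p$ on $I\times\mathcal U$, there is a single neural pair for $p$.*
4. *Every system has a neural pair for $p$ if the policy receives, at each step, an extra independent input uniform on $[0,1]$. Here the expected decrease is also averaged over that input.*

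In part 2, the controller selects one of $m+1$ networks at time zero and keeps it forever. Their number does not grow as $p$ approaches the optimum. Part 3 says that a single stationary network can certify any threshold below what an unrestricted controller achieves after a worst possible first action.

## 6 Sharpness

**Theorem 3.** *There are systems with $v^*=1$ on $I$ of each of the following kinds.*

1. *For every $m\ge1$, a diffuse system in $\mathbb R^m$ in which any $m$ continuous policies all have success probability zero at some common initial state.*
2. *For every integer $M\ge1$, a system whose atoms in $C$ have mass at most $1/M$, with $v_\kappa=1$ on $I$ for every continuous $\kappa:I\to\mathcal U$, in which no continuous policy has an RASM for any $p>0$.*
3. *A diffuse system with jointly continuous but non-Lipschitz $f$, in which condition 3 of Theorem 1 holds and condition 1 fails for every $p\in(0,1)$.*

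Part 1 shows that $m+1$ is optimal and that the initial states cannot be removed from $S$. Part 2 shows that even small atoms cannot be removed. Part 3 shows that continuity of the dynamics cannot replace the Lipschitz assumption.

## 7 Conclusion

We characterized the Lipschitz stochastic control problems that have a neural policy with an RASM. Away from the initial states and the atoms, memory, randomization and discontinuous switching give no advantage in the attainable threshold. These are existence results: we do not bound the size of the networks or claim that gradient descent finds them. Both questions are natural next steps.

# Appendix

## A Overview of Classical Results

**Extension.** A continuous map from a closed subset of a metric space into a nonempty closed convex subset of $\mathbb R^k$ extends continuously to the whole space, with values in that convex set. This is Tietze's theorem followed by Euclidean projection.

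**Approximation.** ReLU networks are uniformly dense in the continuous functions on any compact subset of Euclidean space (Leshno et al. 1993).

**Lebesgue covering theorem.** If no member of a finite open cover of $[0,1]^m$ meets two opposite faces, then some point lies in at least $m+1$ members (Hurewicz and Wallman 1941).

**Hex theorem.** Colour the closed cells of a square grid black and white. Then a chain of touching white cells joins left to right, or a chain of touching black cells joins top to bottom (Gale 1979). Touching at a corner is allowed.

**Compact metric spaces.** Every nonempty compact metric space is a continuous image of the Cantor set. Its nonempty compact connected subsets form a compact space in the Hausdorff metric.

## B Proof of Proposition 1

The first lemma is stated in the generality needed for Theorem 1.

**Lemma 1.** *Let $R\subseteq\mathcal X$ be closed and $\kappa:R\to\mathcal U$ continuous. There are continuous policies $a_1,a_2,\dots$ equal to $\kappa$ on $R$, and continuous functions $w_1\le w_2\le\cdots$ from $\mathcal X$ to $[0,1]$ vanishing on $B$, such that $\lim_k w_k\ge v_\kappa$ and*
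$$\max_{j\le k}Pw_k(x,a_j(x))\ge(1+1/k)\,w_k(x)\qquad(x\notin T).\tag{1}$$
*If $R=\emptyset$, the $a_j$ are constant and $\lim_k Pw_k\ge Q^*$ on $C\times\mathcal U$.*

*Proof.* Extend $\kappa$ to a continuous policy $\bar\kappa$. Let $(a_j)$ enumerate the policies
$$(1-s_l)\bar\kappa+s_lu,\qquad s_l(x)=\min\{1,l\operatorname{dist}(x,R)\},$$
where $l$ is a positive integer and $u$ ranges over a countable dense subset of $\mathcal U$. For $x\notin R$, the values $a_j(x)$ are dense in $\mathcal U$.

Put $r_k(x)=\min\{1,k\operatorname{dist}(x,\mathcal X\setminus T)\}$ and $b_k(x)=\min\{1,k\operatorname{dist}(x,B)\}$. The operator
$$(\Phi_kh)(x)=\max\Big\{r_k(x),\ \tfrac{k}{k+1}\,b_k(x)\max_{j\le k}Ph(x,a_j(x))\Big\}$$
is a contraction on the continuous functions $\mathcal X\to[0,1]$. Let $w_k$ be its fixed point. It vanishes on $B$, and it satisfies (1) because $r_k=0$ outside $T$. Since $\Phi_kh$ increases with both $h$ and $k$, iteration from $0$ gives $w_k\le w_{k+1}$.

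The limit $w_\infty$ equals $1$ on $T$. For $x\notin B$, monotone convergence gives $w_\infty(x)\ge Pw_\infty(x,a_j(x))$ for all $j$. The function $Pw_\infty(x,\cdot)$ is an increasing limit of continuous functions, so its sublevel sets are closed. By density, $w_\infty(x)\ge Pw_\infty(x,u)$ for all $u$ when $x\notin B\cup R$.

Hence, under any strategy that follows $\kappa$ on $R$, the process $w_\infty(x_t)$ stopped on entering $T\cup B$ is a bounded nonnegative supermartingale. It eventually equals $1$ on successful trajectories, so $w_\infty\ge v_\kappa$. If $R=\emptyset$, the same argument started at time one gives $Pw_\infty\ge Q^*$ on $C\times\mathcal U$. ∎

**Notation.** Given the objects of Lemma 1, an index $k$ and $\eta\in(0,1)$, write
$$w=w_k,\qquad \alpha=\frac{\eta}{2k},\qquad q_j(x)=Pw(x,a_j(x)),\qquad q=\max_{j\le k}q_j,$$
$$W=\{x\in\mathcal X\setminus T:w(x)\ge\eta\}.$$
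The set $W$ is a compact subset of $C$, and (1) gives
$$w+2\alpha\le q\le1\quad\text{on }W.\tag{2}$$
Call an index $j\le k$ *good at $x$* if $q_j(x)\ge q(x)-\alpha$.

If $v_\kappa>p$ on $I$, the increasing open sets $\{w_k>p\}$ cover the compact set $I$. We can then choose $k$ and $\eta$ so that
$$w>p+2\eta\quad\text{on }I.\tag{3}$$

**Lemma 2.** *Assume (3). Let $\pi$ be a continuous policy with $Pw(x,\pi(x))\ge w(x)+\alpha/2$ on $W$. Then $\pi$ has an RASM for $p$, and there are neural pairs for $p$ with policies arbitrarily close to $\pi$.*

*Proof.* Put
$$V=\lambda\,\frac{1+\eta-w}{1-\eta}.$$
Then $V\ge\eta$ everywhere and $V\ge\lambda+\eta$ on $B$. Also $\max_I V<1$, because $1-p-\eta\le(1-p)(1-\eta)$.

If $V(x)\le\lambda+\eta$, then $V(x)\le\lambda/(1-\eta)$, so $w(x)\ge\eta$. If moreover $x\notin T$, then $x\in W$ and
$$V(x)-PV(x,\pi(x))\ge\alpha/2.$$

Now let $V'$ and $\pi'$ be continuous and within $\rho\le\eta$ of $V$ and $\pi$. For small $\rho$, the first three RASM conditions hold for $V'$. If $x\notin\mathcal X_t$ and $V'(x)\le\lambda$, the preceding paragraph applies and gives
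$$V'(x)-PV'(x,\pi'(x))\ge\frac\alpha2-2\rho-\sup_{\|y-z\|\le L\rho}|V(y)-V(z)|.$$
This is at least $\alpha/4$ for small $\rho$, so $V'$ is an RASM for $\pi'$.

Finally, approximate $\pi$ and $\log(e^V-1)$ by ReLU networks. Clip the first to $\mathcal U$ and apply softplus to the second. Neither operation increases the approximation error. ∎

*Proof of Proposition 1.* Suppose that $v^\pi>p$ on $I$. Apply Lemma 1 with $R=\mathcal X$ and $\kappa=\pi$, and arrange (3). All $a_j$ equal $\pi$, so Lemma 2 applies by (2).

Conversely, let $V$ be an RASM for $\pi$. We refine the stopping argument of Žikelić et al. (2023a). By continuity, $V\le1$ on $I$ and $V\ge\lambda$ on $B$. Every $x\notin T$ with $V(x)<\lambda$ is a limit of points outside $\mathcal X_t$ at which $V<\lambda$. The expected decrease therefore holds at $x$ too.

States in $T$ have success probability one, so start from $x\in I\setminus T$. Let $\tau\ge1$ be the first time at which $x_t\in T$ or $V(x_t)\ge\lambda$. Summing the decrease gives, for every $N$,
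$$\mathbb E[V(x_{\tau\wedge N})]+\epsilon\,\mathbb E[\tau\wedge N]\le1.$$
Thus $\tau<\infty$ almost surely, and $\lambda\,\mathbb P[V(x_\tau)\ge\lambda]\le1-\epsilon$. A trajectory with $V(x_\tau)<\lambda$ succeeds. Hence $v^\pi(x)\ge1-(1-\epsilon)(1-p)>p$. ∎

## C Proof of Theorem 1

We keep the notation of Appendix B. Let $\mathcal U'\subseteq\mathcal U$ be a compact box containing the ranges of $a_1,\dots,a_k$. Put $\Theta=\mathcal X\times\mathcal U'$ and $D=m+n$.

**Lemma 3 (Switching lemma).** *Let $K\subseteq C\setminus A$ be compact, and let $\beta>0$. There are pairwise disjoint closed sets $F_1,\dots,F_k\subseteq\mathcal X$ such that $j$ is good at every point of $F_j$ and*
$$P\Big(K\setminus\bigcup_jF_j\ \Big|\ \theta\Big)\le\beta\qquad\text{for every }\theta\in\Theta.$$

*Proof.* The cases $K=\emptyset$ and $k=1$ are trivial, so we exclude them.

*Step 1: small balls have uniformly small mass.* Let $\mu(r)$ be the supremum, over $\theta\in\Theta$ and $y\in K$, of the mass that $P(\cdot\mid\theta)$ gives to the closed ball of radius $r$ about $y$. We claim that $\mu(r)\to0$ as $r\to0$.

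Otherwise, compactness gives $\theta_l\to\theta$, $y_l\to y\in K$ and $r_l\to0$ for which these masses are at least some $c>0$. Use the same disturbance for $\theta_l$ and $\theta$. Then $P(\cdot\mid\theta)$ gives mass at least $c$ to the ball about $y$ of radius
$$r_l+\|y_l-y\|+L\|\theta_l-\theta\|.$$
These radii tend to zero, so $y\in A$, a contradiction.

Fix $r>0$ with $k^2D\,\mu(2r)\le\beta/2$.

*Step 2: random scores.* Choose Lipschitz functions $g_j$ with $|g_j-q_j|\le\alpha/4$. Choose a Lipschitz partition of unity $\psi_1,\dots,\psi_J$ on $\mathcal X$ whose supports have diameter at most $r$. Let $\xi_{jl}$ be independent and uniform on $[-\alpha/4,\alpha/4]$, and set
$$G_j=g_j+\sum_{l=1}^J\xi_{jl}\psi_l,\qquad H_{ij}=G_i-G_j\quad(i<j).$$
For every $\xi$ we have $|G_j-q_j|\le\alpha/2$. All $H_{ij}$ have a common Lipschitz constant $\Lambda$ that does not depend on $\xi$.

Fix $i<j$ and points $y_0,\dots,y_D$ at pairwise distances greater than $r$. The values $H_{ij}(y_s)$ depend on disjoint sets of coefficients, so they are independent. Each has a density bounded by $2J/\alpha$, because some $\psi_l(y_s)$ is at least $1/J$. Therefore, for $z>0$,
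$$\mathbb P_\xi\big[\,|H_{ij}(y_s)|\le z\text{ for all }s\,\big]\le(4Jz/\alpha)^{D+1}.\tag{4}$$

*Step 3: choice of the perturbation.* Let $\delta\in(0,1)$ satisfy $2L\delta\le r$. Take a $\delta$-net $\Theta_\delta\subseteq\Theta$ with at most $c_0\delta^{-D}$ points, where $c_0$ depends only on $\Theta$.

Draw independent disturbances $\omega_0,\dots,\omega_D$. Let $\Pi_{ij}(\xi)$ be the probability, over these disturbances, that some $\theta'\in\Theta_\delta$ has both of the following properties:

- the points $f(\theta',\omega_s)$ are at pairwise distances greater than $r$;
- $|H_{ij}(f(\theta',\omega_s))|\le(1+\Lambda L)\delta$ for all $s$.

By Fubini's theorem, a union bound and (4),
$$\mathbb E_\xi[\Pi_{ij}]\le c_0\delta^{-D}\big(4J(1+\Lambda L)\delta/\alpha\big)^{D+1}=c_1\delta,$$
where $c_1$ does not depend on $\delta$. Fix $\xi$ with $\sum_{i<j}\Pi_{ij}(\xi)\le k^2c_1\delta$.

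*Step 4: a bound for every transition law.* Fix any $\theta\in\Theta$ and $i<j$, and put
$$Y=K\cap\{|H_{ij}|\le\delta\},\qquad b=P(Y\mid\theta).$$
Reveal the points $f(\theta,\omega_s)$ one at a time. Suppose the earlier points lie in $Y$. The next point then lies in $Y$, at distance greater than $2r$ from all of them, with conditional probability at least $b-D\mu(2r)$. So, with probability at least $(b-D\mu(2r))_+^{D+1}$, all the points lie in $Y$ and are pairwise more than $2r$ apart.

Replacing $\theta$ by a nearest point of the net moves each sample by at most $L\delta$. The event just described therefore implies the event defining $\Pi_{ij}$. It follows that
$$b\le D\mu(2r)+(k^2c_1\delta)^{1/(D+1)}.$$
Choose $\delta$ in Step 3 so small that the last term is at most $\beta/(2k^2)$. Then $b\le\beta/k^2$ for all $\theta$ and all $i<j$.

*Step 5: the sets.* Put
$$F_j=\{x:G_j(x)\ge G_i(x)+\delta\text{ for all }i\ne j\}.$$
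These sets are closed and disjoint. On $F_j$ we have $q_j\ge q_i-\alpha$ for every $i$, so $j$ is good. Outside their union, the two largest scores differ by less than $\delta$. Summing the bound of Step 4 over pairs proves the lemma. ∎

**Blended policies.** Let $\Delta$ be the probability simplex in $\mathbb R^k$. Given the sets of Lemma 3, the extension theorem provides a continuous $\varphi:\mathcal X\to\Delta$ equal to the $j$-th vertex on $F_j$. The *blended policy*
$$\pi(x)=\sum_{j\le k}\varphi_j(x)a_j(x)$$
is continuous, takes values in $\mathcal U'$, and equals $a_j$ on $F_j$.

The next lemma shows that the errors caused by blending do not accumulate over time.

**Lemma 4.** *Let $\pi$ be a Borel policy and $E\subseteq\mathcal X$ a Borel set. Suppose that $P(E\mid x,\pi(x))\le\alpha/2$ for all $x$, and that $Pw(x,\pi(x))\ge q(x)-\alpha$ on $W\setminus E$. Then*
$$v^\pi\ge w-\eta-\mathbf 1_E\quad\text{on }\mathcal X.$$

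*Proof.* By (2), every $y\in W$ satisfies
$$Pw(y,\pi(y))\ge w(y)+\alpha-\mathbf 1_E(y).$$
For $y\in E$ this holds because the right side is nonpositive.

Start from $x$, and let $\tau\ge0$ be the first time outside $W$. For $t\ge1$, the Markov property gives
$$\mathbb P[\tau>t,\ x_t\in E]\le\tfrac\alpha2\,\mathbb P[\tau>t-1].$$
Consequently,
$$\begin{aligned}
\mathbb E[w(x_{\tau\wedge N})]&\ge w(x)+\alpha\,\mathbb E[\tau\wedge N]-\sum_{t<N}\mathbb P[\tau>t,\ x_t\in E]\\
&\ge w(x)-\mathbf 1_E(x)+\tfrac\alpha2\,\mathbb E[\tau\wedge N].
\end{aligned}$$
Since $w$ is bounded, $\tau$ is almost surely finite and $\mathbb E[w(x_\tau)]\ge w(x)-\mathbf 1_E(x)$.

If $x_\tau\in T$, the trajectory succeeds, since $W\cap B=\emptyset$. Otherwise $w(x_\tau)<\eta$. Hence $\mathbb E[w(x_\tau)]\le v^\pi(x)+\eta$. ∎

*Proof of Theorem 1.* Condition 2 clearly implies condition 1. If condition 1 holds for $\pi$, take $\kappa=\pi|_S$. Proposition 1 gives $v_\kappa\ge v^\pi>p$ on $I$, which is condition 3.

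Assume condition 3. Apply Lemma 1 with $R=S$, and arrange (3). The states at which blending can be harmful form the set
$$K=\Big\{x\in W:\ \min_{z\in\Delta}Pw\Big(x,\sum_{j\le k}z_ja_j(x)\Big)\le q(x)-\alpha\Big\}.$$
The minimum is continuous in $x$, so $K$ is compact. On $S$ all $a_j$ agree, and the minimum equals $q(x)$. Hence $K\cap S=\emptyset$. In particular, $K\subseteq C\setminus A$ and $K\cap I=\emptyset$.

Apply Lemma 3 with $\beta=\alpha/2$. Let $\pi$ be the blended policy, and put $E=K\setminus\bigcup_jF_j$. A point $x\in W\setminus E$ lies outside $K$ or in some $F_j$. In both cases $Pw(x,\pi(x))\ge q(x)-\alpha$.

Lemma 4 now applies. Since $E\cap I=\emptyset$, it gives $v^\pi\ge w-\eta>p$ on $I$. Proposition 1 then provides a neural pair. ∎

## D Proof of Theorem 2

Apply Lemma 1 with $R=\emptyset$, so that the $a_j$ are constant actions. For parts 1, 2 and 4, arrange (3).

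Choose $\rho>0$ such that each $q_j$, $j\le k$, varies by at most $\alpha/2$ on sets of diameter at most $\rho$. An index that is maximal at one point of such a set is good throughout it. By Lemma 4 with $E=\emptyset$,
$$v^\pi>p\text{ on }I\quad\text{for every Borel policy }\pi\text{ that always uses an action with a good index.}\tag{5}$$

**Part 1.** The compact totally disconnected set $S$ has a finite partition into relatively clopen sets of diameter at most $\rho$. Choosing a common good action on each defines a continuous $\kappa:S\to\mathcal U$. Extend it to a Borel policy by using the least good index outside $S$. By (5), $v_\kappa>p$ on $I$, and Theorem 1 applies.

**Part 2.** We use the standard shifted grids of dimension theory. For $i=0,\dots,m$, let grid $i$ have as its walls the hyperplanes on which a coordinate belongs to $\rho(\mathbb Z+i/(m+1))$. Let $I_i$ be the compact set of points of $I$ at distance at least $\rho/(2m+2)$ from every wall of grid $i$. Each of the $m$ coordinates of a point can violate this requirement for at most one $i$. So the $m+1$ sets $I_i$ cover $I$.

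Let $\pi_i$ use a common good action on each half-open cell of grid $i$. Its restriction $\kappa_i$ to $I_i$ is locally constant, and (5) gives $v_{\kappa_i}>p$ on $I_i$. As the system is diffuse, the critical set for the initial set $I_i$ is $I_i$ itself. Apply Theorem 1 to each nonempty $I_i$.

**Part 3.** The hypothesis implies $I\cap B=\emptyset$. By Lemma 1, the increasing open sets $\{Pw_k>p\}$ cover the compact set $(I\setminus T)\times\mathcal U$. Choose $k$ and $\eta$ with $Pw>p+2\eta$ on this set.

Apply Lemma 3 with $K=W$ and $\beta=\alpha/2$. Let $\pi$ be the blended policy and $E=W\setminus\bigcup_jF_j$. For $x\in I\setminus T$, the Markov property and Lemma 4 give
$$v^\pi(x)=Pv^\pi(x,\pi(x))\ge Pw(x,\pi(x))-\eta-\alpha/2>p.$$
Since $v^\pi=1$ on $T$, Proposition 1 completes the argument.

**Part 4.** Choose a continuous partition of unity $\chi_1,\dots,\chi_k$ subordinate to the open sets $\{q_j>q-\alpha\}$. Put $s_j=\sum_{i\le j}\chi_i$ and $\delta=\alpha/(4k)$. The sets
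$$\{(x,\zeta)\in\mathcal X\times[0,1]:s_{j-1}(x)+\delta\le\zeta\le s_j(x)-\delta\}$$
are closed and disjoint. Let $\pi:\mathcal X\times[0,1]\to\mathcal U$ be continuous and equal to $a_j$ on the $j$-th set.

At every $x$, a uniform $\zeta$ selects a good action with probability at least $1-2k\delta=1-\alpha/2$. By (2), on $W$ we have
$$\mathbb E_\zeta[Pw(x,\pi(x,\zeta))]\ge(1-\alpha/2)(w(x)+\alpha)\ge w(x)+\alpha/2.$$
The proof of Lemma 2 now applies, with each expectation also averaged over $\zeta$ and with $\pi$ approximated on $\mathcal X\times[0,1]$. ∎

## E Proof of Theorem 3

In each example, $\mathcal U=[-1,1]$ and $\mathcal X$ is a union of compact pieces placed at positive distances from each other. One piece is a segment $Z=[0,1]$ of absorbing states. It contains the target $\mathcal X_t=(1/2,1]$ and the unsafe set $\mathcal X_u=[0,1/2]$.

**Part 1.** Add the piece $\mathcal X_0=[0,1]^m$. Choose finitely many Lipschitz functions $\psi_j:\mathcal X_0\to[0,1]$ with supports of diameter less than one and $\max_j\psi_j\equiv1$. Choose Lipschitz functions $t_j:\mathcal U\to[0,1]$ with disjoint supports, each attaining the value one. From $x\in\mathcal X_0$, the system moves to
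$$\sum_j\psi_j(x)t_j(u)\in Z.$$
Then $A=\emptyset$, and $v^*=1$ on $I$.

Given continuous policies $\pi_1,\dots,\pi_m$, consider the relatively open sets
$$O_{ij}=\{x\in\mathcal X_0:\psi_j(x)t_j(\pi_i(x))>0\}.$$
None meets two opposite faces, and each point lies in at most $m$ of them. By Lebesgue's theorem they do not cover the cube. From an uncovered point, all $m$ policies lead to $0\in\mathcal X_u$.

**A two-way choice.** The other two examples use the Lipschitz function $h:[0,1]\times\mathcal U\to Z$ given by
$$h(s,u)=\max\{0,\ \min(4s-1,\,2u-1),\ \min(3-4s,\,-2u-1)\}.$$
We have $h(s,1)=1$ for $s\ge1/2$, and $h(s,-1)=1$ for $s\le1/2$. The set $\{h>0\}$ is the disjoint union of the relatively open sets
$$\{s>1/4,\ u>1/2\}\quad\text{and}\quad\{s<3/4,\ u<-1/2\}.$$
Hence $h$ vanishes somewhere on every continuous path from $\{s=0\}$ to $\{s=1\}$.

**Part 2.** Add the pieces $[0,1]\times\{i\}$ for $i=0,\dots,M$, and let $\mathcal X_0=[0,1]\times\{0\}$. From $(s,i)$ with $i<M$, the system moves to $(s,\omega)$, where $\omega$ is uniform on $\{1,\dots,M\}$. From $(s,M)$, it moves to $h(s,u)\in Z$.

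All atoms in $C$ have mass $1/M$. From $(s,0)$ the system reaches $(s,M)$ almost surely, and only the action there matters. Thus $v_\kappa=1$ on $I$ for every continuous $\kappa:I\to\mathcal U$. However, each continuous $\pi$ has $h(s,\pi(s,M))=0$ for some $s$. Then $v^\pi(s,0)=0$, and Proposition 1 excludes an RASM.

**Part 3.** Identify $\Omega=\{0,1\}^{\mathbb N}$ with the Cantor set, and let $d$ be the fair-coin measure. Let $\mathcal E$ consist of the maps $e:\Omega\to[0,1]^2$ such that
$$\tfrac13\,4^{-l}\le\|e(\omega)-e(\omega')\|\le\tfrac53\,4^{-l}$$
whenever $\omega$ and $\omega'$ first differ at index $l\ge1$. These maps are injective. By the Arzelà–Ascoli theorem, $\mathcal E$ is compact in the uniform norm.

We claim that every compact connected set $Y\subseteq[0,1]^2$ meeting the top and bottom edges contains $e(\Omega)$ for some $e\in\mathcal E$. By connectedness, from any point of $Y$ every distance in $[0,1/2]$ is attained within $Y$. Pick $y_\emptyset\in Y$. For each binary word $z$ of length $l-1$, put $y_{z0}=y_z$ and pick $y_{z1}\in Y$ at distance $4^{-l}$ from $y_z$. The limit $e(\omega)=\lim_l y_{\omega_1\cdots\omega_l}$ lies in $Y$ and is within $4^{-l}/3$ of its $l$-th term. This proves the claim, and shows that $\mathcal E\ne\emptyset$.

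Let $\mathcal X_0$ be a Cantor set, and fix a continuous surjection $s\mapsto e_s$ from $\mathcal X_0$ onto $\mathcal E$. The state space consists of $\mathcal X_0$, the square $[0,1]^2$ and $Z$. From $s\in\mathcal X_0$, the system moves to $e_s(\omega)$ in the square. From $y=(y_1,y_2)$ in the square, it moves to $h(y_1,u)\in Z$.

These dynamics are jointly continuous. The system is diffuse because every $e_s$ is injective. Hence $S=\mathcal X_0$, and $v_\kappa=1$ on $I$ for every continuous $\kappa:S\to\mathcal U$.

Let $\pi$ be any continuous policy. The closed set
$$F=\{y\in[0,1]^2:h(y_1,\pi(y))=0\}$$
meets every path from the left edge to the right edge. Colour a cell of a square grid black if it meets $F$, and white otherwise. No white chain joins left to right, so a black chain joins top to bottom. As the mesh tends to zero, a subsequence of these chains converges in the Hausdorff metric to a compact connected subset of $F$ meeting the top and bottom edges.

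By the claim, $e_s(\Omega)\subseteq F$ for some $s\in\mathcal X_0$, so $v^\pi(s)=0$. The stopping argument in the proof of Proposition 1 uses only continuity of $f$. It shows that $\pi$ has no RASM for any $p>0$. ∎
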